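\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\mathsf{T}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the real powers of infinite, banded and non-negative matrices which are again banded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We determine all possible sets of real exponents $\alpha$ for which the power $W^\alpha$ of an infinite, bounded, non-negative and $(2l+1)$-diagonal matrix $W$ is banded. Either every bounded function of $W$ is banded, or the exponents are rational with a common denominator at most $l$. For a matrix of finite range on a graph of bounded degree and asymptotic dimension $d$, the corresponding alternative is that at most $d$ of the exponents are rationally independent. This follows from a theorem of Burchnall--Chaundy type for such graphs.
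\end{abstract}

\section{Introduction}

The question treated here comes from the scalar field on an inhomogeneous lattice. In the ground state of the Hamiltonian
\[
\frac12 \sum_n \hat\pi_n^2 + \frac12 \sum_{m,n} W_{mn} \hat\phi_m \hat\phi_n \ ,
\]
the correlations of the fields and of the momenta are $\frac12 W^{-1/2}$ and $\frac12 W^{1/2}$. This led Werpachowski~\cite{werpachowski} to approximate arbitrary real powers of a sparse matrix $W$ by the powers of its finite parts. For $\alpha \in \N = \{0,1,2,\dots\}$ the approximation terminates, since $W^\alpha$ couples only sites at a bounded distance. We ask for which other exponents $W^\alpha$ can have this property.

Jorgensen~\cite{jorgensen} remarks, for graph Laplacians, that non-integer powers are typically not banded. Exceptions exist, however. The matrix $W$ may be the square of a positive banded matrix, or it may have a banded inverse, a situation studied by Strang~\cite{strang}. If the spectrum of $W$ is finite, all functions of $W$ are banded~\cite{satheroy}. We shall give the complete list of the sets of exponents which occur, for each bandwidth. In particular, a single irrational exponent forces all functions of $W$ to be banded.

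The closest earlier results concern commuting operators. Burchnall and Chaundy~\cite{burchnall} proved that two commuting ordinary differential operators satisfy a polynomial relation, and there is a parallel theory of difference operators on $\Z$ with non-vanishing extreme diagonals~\cite{krichever,moerbeke}. On $\Z^d$, relations between $d+1$ commuting operators can be obtained by the classical device of counting monomials. This uses the polynomial growth of balls, and it gives nothing on a regular tree. We show that growth can be replaced by Gromov's asymptotic dimension, which equals one for such a tree. No translational invariance and no non-degeneracy of the matrix elements are needed.

\section{Main results}

Let $X$ be a connected graph of bounded degree, and let $e_x$, $x \in X$, be the canonical basis of $\ell^2(X)$. A matrix $A$ has \emph{range at most $l$} if $A_{xy} = 0$ for $\dist(x,y) > l$. For $X = \Z$ this means that $A$ is $(2l+1)$-diagonal, and a matrix of finite range is called \emph{banded}.

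Throughout, $W$ is a bounded, Hermitian and non-negative matrix of finite range. As in~\cite{werpachowski}, the \emph{admissible} exponents are all $\alpha \in \R$ if $\inf \sigma(W) > 0$, and all $\alpha \ge 0$ otherwise, with $W^0 = I$. We put
\[
S(W) := \{ \alpha \text{ admissible} \mid W^\alpha \text{ has finite range} \} \ .
\]
This set contains $\N$ and is closed under addition.

We call $W$ \emph{flat} if, for some $L$, all $W^n$ with $n \in \N$ have range at most $L$. The spectral measures $\mu_{xy}$, defined by $f(W)_{xy} = \int f \, \mathrm{d}\mu_{xy}$, then vanish for $\dist(x,y) > L$. Hence every bounded Borel function of $W$ has range at most $L$, and $S(W)$ consists of all admissible exponents. Moreover, each $e_x$ lies in a finite-dimensional invariant subspace, so a flat matrix has pure point spectrum. (For the relation between banded spectral projections and compactly supported eigenbases, see~\cite{sathe}.)

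Our question is answered by
\begin{theorem}
\label{th:line}
Let $X = \Z$ and $l \ge 1$. A set $S \subset \R$ is equal to $S(W)$ for some non-flat $W$ of range at most $l$ if and only if one of the following holds:
\begin{enumerate}
\item $S$ is closed under addition and $\N \subset S \subset q^{-1}\N$ for an integer $1 \le q \le l$,
\item $S = q^{-1}\Z$ for an integer $1 \le q \le l-1$.
\end{enumerate}
Furthermore, if $W$ has range at most $l$ and $W^\alpha$ has range at most $b$, $b \ge 1$, for one admissible irrational $\alpha$, then every bounded Borel function of $W$ has range at most $2lb$.
\end{theorem}

The graph $X$ has \emph{asymptotic dimension at most $d$} if for every $r$ it has a partition into sets of uniformly bounded diameter such that each ball of radius $r$ meets at most $d+1$ of them~\cite{bell}. One can take $d=1$ for trees~\cite{bell}, $d=2$ for all planar graphs~\cite{bonamy}, and a finite $d$ for the Cayley graph of any hyperbolic group~\cite{roe}.

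\begin{theorem}
\label{th:graph}
Let $X$ have bounded degree and asymptotic dimension at most $d$, and let $W$ be non-flat, of range at most $l$. Then $S(W)$ spans a space of dimension at most $d$ over $\Q$. If $X$ is a tree, then $S(W) \subset q^{-1}\Z$ for an integer $q \ge 1$ not exceeding the largest number of points in a ball of radius $l$.
\end{theorem}

Both results rest on the following one, in which the matrices need not be Hermitian or bounded.

\begin{theorem}
\label{th:bc}
Let $X$ have bounded degree and asymptotic dimension at most $d$, and let $A_1, \dots, A_{d+1}$ be commuting complex matrices of finite range on $X$. There exists $N$ such that, for every $x \in X$,
\[
p_x(A_1, \dots, A_{d+1}) \, e_x = 0
\]
for some non-zero polynomial $p_x$ of degree at most $N$.
\end{theorem}

\section{Physical example}
\label{sec:example}

We construct a field whose matrix $W$ has absolutely continuous spectrum, while its ground state correlations vanish identically beyond the third neighbour. The construction uses orthogonal M\"untz polynomials~\cite{borwein}; the interleaving of positive and negative powers is familiar from extended Krylov methods~\cite{jagels}.

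Let $S \supset \N$ be a countable set of reals, listed without repetitions as $\gamma_0 = 0, \gamma_1, \gamma_2, \dots$. The Gram--Schmidt process turns $t^{\gamma_0}, t^{\gamma_1}, \dots$ into an orthonormal basis $\varphi_0, \varphi_1, \dots$ of $L^2[1,2]$. Let $W$ be the matrix of multiplication by $t$, so that
\[
(W^\alpha)_{mn} = \int_1^2 t^\alpha \varphi_m(t) \varphi_n(t) \, \mathrm{d}t \ , \quad m,n \ge 0 \ .
\]
To obtain a matrix on $\Z$, we take the direct sum with a reflected copy on the negative integers. The spectrum is $[1,2]$ and is absolutely continuous, so $W$ is not flat.

If $\alpha \notin S$, then $t^\alpha \varphi_0$ is not a finite combination of the $\varphi_n$. Thus $S(W) \subset S$. Conversely, suppose that
\begin{equation}
\label{eq:shift}
\gamma_n + \alpha \in \{ \gamma_0, \dots, \gamma_{n+b} \} \quad \text{for all } n \ .
\end{equation}
Then $(W^\alpha)_{mn} = 0$ for $m > n+b$, and by symmetry $W^\alpha$ has range at most $b$.

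For the list
\[
0, \ \tfrac12, \ -\tfrac12, \ 1, \ \tfrac32, \ -1, \ 2, \ \tfrac52, \ -\tfrac32, \ \dots
\]
condition~\eqref{eq:shift} holds with $b = 3$ for $\alpha = 1$ and $\alpha = \pm\frac12$. The matrices $W$, $W^{1/2}$ and $W^{-1/2}$ are therefore all seven-diagonal. Theorem~\ref{th:line} shows that fewer diagonals will not do: a five-diagonal $W$ with banded $W^{-1/2}$ is flat.

\section{Proof of Theorem~\ref{th:bc}}

We use the Koszul complex of the matrices at a generic point. The idea of bounding the number of independent commuting elements by a homological dimension, after passing to a field of rational functions, appears in Resco's work on division rings~\cite{resco}. The gluing argument below adapts Weil's proof of the de~Rham theorem, see~\cite{bott}.

Put $m = d+1$. Joining all points within a fixed distance by edges preserves the assumptions on $X$, so we may assume that each $A_i$ has range at most $1$. For $U \subset X$, we denote by $U^{+s}$ the set of points at distance at most $s$ from $U$.

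Let $K = \C(z_1, \dots, z_m)$ and let $\xi_1, \dots, \xi_m$ be the canonical basis of $K^m$. We denote by $C^j$ the space of \emph{all} functions $X \to \Lambda^j K^m$ and define
\[
D \colon C^j \to C^{j+1} \ , \quad Du := \sum_{i=1}^m \xi_i \wedge (z_i - A_i) u \ .
\]
Since the $A_i$ commute, $D^2 = 0$.

\begin{lemma}
\label{lem:local}
Let $U \subset X$ be finite, $s = 2^m \abs{U}$ and $j \ge 1$. If $u \in C^j$ and $Du = 0$ on $U^{+2s}$, then there is $v \in C^{j-1}$ with $Dv = u$ on $U$.
\end{lemma}

\noindent\textit{Proof.}
We pair $C^j$ bilinearly with its finitely supported elements, using the canonical bases. The transpose of $D$ is $D^\tr = \sum_i (z_i - A_i^\tr) \iota_i$, where $\iota_i$ is the contraction transposed to $\xi_i \wedge$. By duality in the finite-dimensional space of functions on $U$, it is enough to prove that $\langle \phi, u \rangle = 0$ whenever $\phi$ is supported in $U$ and $D^\tr \phi = 0$.

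The last equation is a linear system in at most $s$ unknowns, whose coefficients are polynomials of degree at most $1$. By Cramer's rule, its solutions are spanned over $K$ by polynomial solutions of degree at most $s$. Let $\phi$ be one of these.

On finitely supported polynomial elements, consider the invertible operator
\[
T := \exp \Bigl( - \sum_i A_i^\tr \frac{\partial}{\partial z_i} \Bigr) \ ,
\]
whose series terminates. Neither $T$ nor $T^{-1}$ raises the degree, and on elements of degree at most $s$ they enlarge the support by a distance at most $s$. We have $T z_i = (z_i - A_i^\tr) T$, and hence
\[
D^\tr T = T \kappa \ , \quad \kappa := \sum_i z_i \iota_i \ .
\]
The operator $\kappa$ acts at each point of $X$ separately, as the Koszul differential of the polynomial ring. That complex is graded and is exact at $\Lambda^j$ for $j \ge 1$. Since $\kappa T^{-1} \phi = 0$, we get $T^{-1}\phi = \kappa \psi$, with $\psi$ of degree at most $s$ and supported in $U^{+s}$. Thus $\phi = D^\tr T\psi$, where $T\psi$ is supported in $U^{+2s}$, and $\langle \phi, u \rangle = \langle T\psi, Du \rangle = 0$. \hfill $\square$

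\medskip

Fix a partition of $X$ into parts of uniformly bounded diameter such that each ball of radius $m$ meets at most $m$ parts. Let $U(y)$ be the part containing $y$. For a tuple $\sigma$ of parts, we put
\[
X_\sigma(t) := \bigcap_{U \in \sigma} U^{+t} \ , \quad X_\emptyset(t) := X \ .
\]
A tuple of distinct parts is a \emph{simplex} if $X_\sigma(m) \neq \emptyset$. Its length $\abs{\sigma}$ is then at most $m$. All families indexed by simplices will be alternating, and are extended by zero to tuples with a repeated part. We write
\[
(\delta u)_{(U_1, \dots, U_k)} := \sum_{i=1}^k (-1)^{i-1} u_{(U_1, \dots, \widehat{U_i}, \dots, U_k)} \ ,
\]
so that $\delta^2 = 0$ and $\delta D = D \delta$. Define $t_m = 0$ and
\[
t_{k-1} = t_k + 2^{m+1} \max_{\sigma \neq \emptyset} \abs{X_\sigma(m)^{+t_k}} \ , \quad k = m, \dots, 2 \ .
\]
These numbers are finite, because the degree of $X$ and the diameters of the parts are bounded.

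\medskip
\noindent\emph{Local solutions.}
Fix $x \in X$ and put $u_\emptyset := e_x \, \xi_1 \wedge \dots \wedge \xi_m \in C^m$. For the simplices of length $k = 1, \dots, m$ in turn, we choose $u_\sigma \in C^{m-k}$ such that
\begin{equation}
\label{eq:zigzag}
D u_\sigma = (\delta u)_\sigma \quad \text{on } X_\sigma(m)^{+t_k} \ .
\end{equation}
Lemma~\ref{lem:local} makes this possible. Indeed, for $k = 1$ we have $Du_\emptyset \in C^{m+1} = 0$. For $k \ge 2$, equation~\eqref{eq:zigzag} for the faces of $\sigma$ gives $D(\delta u)_\sigma = (\delta^2 u)_\sigma = 0$ on $X_\sigma(m)^{+t_{k-1}}$.

We choose $u_\sigma = 0$ whenever this solves~\eqref{eq:zigzag}. Call a part \emph{near} if its distance from $x$ is at most $m + t_1$. By induction on $k$, we have $u_\sigma = 0$ for every non-empty simplex $\sigma$ with no near part.

\medskip
\noindent\emph{Gluing.}
Put $w_\sigma := u_\sigma$ for $\abs{\sigma} = m$. For the simplices $\tau$ of length $m-1, \dots, 0$ in turn, put
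\[
v_\tau(y) := \begin{cases} w_{(U(y), \tau)}(y) \ , & y \in X_\tau(m) \ , \\ 0 \ , & \text{otherwise,} \end{cases}
\qquad w_\tau := u_\tau - D v_\tau \ .
\]
In all cases $Dw_\sigma = Du_\sigma$. We claim that, for every simplex of length $k \ge 1$,
\begin{equation}
\label{eq:cocycle}
(\delta w)_\sigma = 0 \quad \text{on } X_\sigma(k-1) \ .
\end{equation}
This holds for $k = m+1$, as there are no such simplices; here the dimension of $X$ is used. Suppose that it holds for $k+1$, and let $\abs{\sigma} = k$ and $y \in X_\sigma(k)$. Then $y \in X_{(U(y),\sigma)}(k)$, and so
\[
0 = (\delta w)_{(U(y), \sigma)}(y) = w_\sigma(y) - (\delta v)_\sigma(y) \ .
\]
(If $U(y) \in \sigma$, the first equality holds by alternation.) Since $D$ has range at most $1$, we obtain on $X_\sigma(k-1)$
\[
(\delta D v)_\sigma = D w_\sigma = D u_\sigma = (\delta u)_\sigma \ ,
\]
which is~\eqref{eq:cocycle}.

For $k=1$, equation~\eqref{eq:cocycle} says that $w_\emptyset$ vanishes on every part. Hence $u_\emptyset = D v_\emptyset$ on the whole of $X$.

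By descending induction, $w_\tau = 0$ for $\tau \neq \emptyset$ unless $\tau$ is contained in a simplex with a near part. Since $v_\emptyset(y) = w_{(U(y))}(y)$, the function $v_\emptyset$ is supported in a ball around $x$ whose radius $R$ does not depend on $x$. We have thus solved the equation
\begin{equation}
\label{eq:bezout}
e_x = \sum_{i=1}^m (z_i - A_i) g_i
\end{equation}
with functions $g_i \colon X \to K$ supported in this ball.

\medskip
\noindent\emph{Clearing the denominators.}
Let $N$ be $m$ times the largest number of points in a ball of radius $R$. Equation~\eqref{eq:bezout} is a solvable linear system in at most $N$ unknowns, with coefficients of degree at most $1$. By Cramer's rule, there are a non-zero polynomial $p_x$ of degree at most $N$ and a solution for which all $p_x g_i$ are polynomial.

We multiply~\eqref{eq:bezout} by $p_x$ and apply the linear map $f(z) e_y \mapsto f(A_1, \dots, A_m) e_y$. This map annihilates the image of each $z_i - A_i$. We obtain $p_x(A_1, \dots, A_m) e_x = 0$, which proves the theorem.

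\section{Proof of Theorems~\ref{th:line} and~\ref{th:graph}}

\noindent\emph{Independent exponents.}
By Rolle's theorem, a non-trivial combination of $M$ distinct real powers of $t$ has at most $M-1$ zeros in $(0,\infty)$; for complex coefficients, take the real or the imaginary part. For a use of this rule on the elements of powers of finite matrices, see~\cite{johnson}.

Suppose that $\alpha_1, \dots, \alpha_{d+1} \in S(W)$ are linearly independent over $\Q$, and apply Theorem~\ref{th:bc} to $A_i = W^{\alpha_i}$. The function $g(t) = p_x(t^{\alpha_1}, \dots, t^{\alpha_{d+1}})$ is a non-trivial combination of at most $M = \binom{N+d+1}{d+1}$ distinct powers, and
\[
\int \abs{g}^2 \mathrm{d}\mu_{xx} = \lVert g(W) e_x \rVert^2 = 0 \ .
\]
Hence $\mu_{xx}$ is supported on at most $M$ points, the point $0$ included. It follows that every $W^n e_x$ is a combination of $e_x, We_x, \dots, W^{M-1}e_x$. As $M$ does not depend on $x$, the matrix $W$ is flat.

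This proves the first assertion of Theorem~\ref{th:graph}. Since $1 \in S(W)$, it also gives $S(W) \subset \Q$ for every non-flat $W$ on a tree, and in particular on $\Z$.

\medskip
\noindent\emph{Denominators.}
For $Y \subset X$, let $W_Y$ be the block of $W$ with rows and columns in $Y$, and let $W_Y'$ be the block with rows in $Y$ and columns in $X \setminus Y$.

\begin{lemma}
\label{lem:den}
Let $W$ be non-flat and let $r \in \N$. Suppose that for every $s$ there is $s'$ with the following property: whenever $\dist(x,y) > s'$, some set $Y$ with $\operatorname{rank} W'_Y \le r$ contains $\{x\}^{+s}$ and is disjoint from $\{y\}^{+s}$. Then $S(W) \cap \Q \subset q^{-1}\Z$ for an integer $q$ with $1 \le q \le r$.
\end{lemma}

\noindent\textit{Proof.}
The image of $S(W) \cap \Q$ in $\Q/\Z$ is closed under addition, so it is a subgroup. If all its elements have order at most $r$, it is finite, and hence cyclic of order at most $r$. It is therefore enough to exclude $p/q \in S(W)$ with coprime $p$ and $q > r$. After adding an integer, we may assume that $p \ge 1$.

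Let $W$ and $B = W^{p/q}$ have ranges at most $l$ and $b$. Take $s = \max(pl, qb)$, any $x,y$ with $\dist(x,y) > s'$, and the corresponding set $Y$. We work over the field $F = \C((z))$ of formal Laurent series and put
\[
G := \sum_{n \ge 0} z^n W^n \ , \quad g := G e_y \in F^X \ .
\]
If $v$ has finite support disjoint from $Y$, the equation $(1 - zW) Gv = v$ gives
\[
(Gv)|_Y = z \sum_{n \ge 0} z^n W_Y^n \, W_Y' \, (Gv)|_{X \setminus Y} \ .
\]
All these restrictions lie in one $F$-space of dimension at most $r$. It is spanned by the series $\sum_n z^n W_Y^n h$, where $h$ runs over a basis of the column space of $W_Y'$. This applies to the $q > r$ vectors $B^i g = G B^i e_y$, $0 \le i < q$. Hence there is a non-zero $c \in F[\zeta]$ of degree less than $q$ such that
\begin{equation}
\label{eq:rel1}
c(B) g = 0 \quad \text{on } Y \ .
\end{equation}
On the other hand, $B^q = W^p$, and so
\begin{equation}
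\label{eq:rel2}
(1 - z^p B^q) g = \sum_{n=0}^{p-1} z^n W^n e_y = 0 \quad \text{on } Y \ .
\end{equation}

The polynomial $1 - z^p \zeta^q$ is irreducible over $F$. Indeed, its roots have valuation $-p/q$, so the constant term of a monic factor of degree $k$ has valuation $-kp/q$, and this must be an integer. Consequently,
\[
1 = a_1(\zeta) c(\zeta) + a_2(\zeta) (1 - z^p \zeta^q)
\]
with $a_1, a_2 \in F[\zeta]$ of degree less than $q$. The matrices $a_1(B)$ and $a_2(B)$ have range at most $s$, so~\eqref{eq:rel1} and~\eqref{eq:rel2} yield $g(x) = 0$. This means that $(W^n)_{xy} = 0$ for all $n$ whenever $\dist(x,y) > s'$. Thus $W$ is flat, a contradiction. \hfill $\square$

\medskip

On a tree, we remove a middle edge of the path from $x$ to $y$ and let $Y$ be the component of $x$. The non-zero rows of $W_Y'$ lie in a ball of radius $l$. Lemma~\ref{lem:den} now completes the proof of Theorem~\ref{th:graph}.

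\medskip
\noindent\emph{Necessity in Theorem~\ref{th:line}.}
Let $X = \Z$ and let $W$ be non-flat, so that $S(W) \subset \Q$. For $Y = (j, \infty)$, only the rows $j+1, \dots, j+l$ of $W'_Y$ can be non-zero. The complementary half-line gives the adjoint block, which has the same rank. Lemma~\ref{lem:den} applies with $r = l$. If $S(W)$ has no negative element, we are in the first case of the theorem.

Otherwise $S(W)$ contains a negative integer, and hence $-1$. It is then a group containing $\Z$. Let $W^{-1}$ have range at most $b$. For $y \in \Z$, let $j$ be the largest index with $(W^{-1})_{jy} \neq 0$. Since $(W^{-1})_{yy} > 0$, we have $y \le j \le y+b$, and
\[
0 = (W W^{-1})_{j+l,y} = W_{j+l,j} \, (W^{-1})_{jy} \ .
\]
So $W_{j+l,j} = 0$, and the row $j+l$ of $W'_{(j,\infty)}$ vanishes. Such an index $j$ occurs among any $b+1$ consecutive integers, so Lemma~\ref{lem:den} applies with $r = l-1$. This gives the second case.

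\medskip
\noindent\emph{Sufficiency in Theorem~\ref{th:line}.}
We use the construction of Section~\ref{sec:example}. In the first case, we list $S$ in increasing order. Then~\eqref{eq:shift} holds for every $\alpha \in S$ with $b = q\alpha$. Hence $S(W) = S$, and $W$ has range at most $q \le l$.

In the second case, we put $n/q$, $n \ge 0$, in the position $n + \lfloor n/q \rfloor$, and $-n/q$, $n \ge 1$, in the position $n(q+1) - 1$. Adding $1$ moves a non-negative exponent forward by $q+1$ positions and a negative one backward. Adding $\pm 1/q$ moves any exponent forward by at most $q+1$ positions. Hence $W$ and $W^{\pm 1/q}$ have range at most $q + 1 \le l$, and $S(W) = q^{-1}\Z$.

\medskip
\noindent\emph{The bound $2lb$.}
If $S(W)$ contains an irrational $\alpha$, we already know that $W$ is flat. Let $L$ be the largest value of $x - y$ for which $\mu_{xy} \neq 0$, and fix such a pair. We may assume that $L \ge 1$. The measure $\mu_{xy}$ consists of finitely many atoms, say $n$. By the maximality of $L$,
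\[
\int f g \, \mathrm{d}\mu_{xy} = \sum_{k=y}^{x} f(W)_{xk} \, g(W)_{ky} \ .
\]
As a bilinear form in $f$ and $g$, the left side has rank $n$. Thus $n \le L+1$.

On the other hand, $\mu_{xy}$ annihilates the distinct powers $t^{i + j\alpha}$ with $i,j \in \N$ and $il + jb < L$. Their number $M$ is at least the area $L^2/(2lb)$ of the corresponding triangle.

Suppose that $n \le M$, and take $n$ of these powers, including the constant one. By the bound on zeros, the matrix of their values at the atoms is non-singular. (If $0$ is an atom, then $\alpha > 0$, and we expand the determinant along the row of this atom.) This would give $\mu_{xy} = 0$. Therefore
\[
L \ge n - 1 \ge M \ge \frac{L^2}{2lb} \ ,
\]
so that $L \le 2lb$. Theorem~\ref{th:line} is proved.

\section{Sharpness and applicability of the results}

The number $d+1$ in Theorem~\ref{th:bc} cannot be lowered, as the $d$ translations of $\Z^d$ show. Diagonal matrices show that $p_x$ must be allowed to depend on $x$.

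For coprime $l$ and $b$ and any irrational $\alpha$, the bound $2lb$ is optimal up to the factor $2$. Let $\Sigma = (l\N + b\N) \cap [0, lb]$. Each $n \in \Sigma$ with $n < lb$ has a unique representation $n = il + jb$ with $i,j \in \N$. We put $\gamma_n = i + j\alpha$ for these $n$, and $\gamma_{lb} = b$. The exponents are distinct, so the $t^{\gamma_n}$ form a basis of the functions on any $\abs{\Sigma}$ points of $[1,2]$.

We orthonormalize this basis in the order of increasing $n$ and attach the resulting function $\varphi_n$ to the site $n$. Let $W$ be the multiplication by $t$ on these sites and the identity on $\Z \setminus \Sigma$. Multiplication by $t$ sends $t^{\gamma_n}$ to $t^{\gamma_{n+l}}$ if $n + l < lb$, and otherwise the functions with indices up to $n+l$ span the whole space. So $W$ has range at most $l$, and likewise $W^\alpha$ has range at most $b$. However, $f(W)_{lb,0} = 1$ for $f = \varphi_{lb}/\varphi_0$.

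We now return to the approximation of~\cite{werpachowski}. For each finite interval $J \subset \Z$, let $\widetilde W_J \ge \inf\sigma(W)$ be the block $W_J$ plus a Hermitian boundary term supported on the two endpoints. Say that the approximation of $W^\alpha$ \emph{terminates uniformly} if there is $L$ such that
\[
\widetilde W_J^\alpha e_n = W^\alpha e_n \quad \text{whenever } [n-L-1, n+L+1] \subset J \ ,
\]
the left side being extended by zero. This implies $\alpha \in S(W)$.

If $W$ is flat, then $\widetilde W_J$ and $W$ agree on the invariant subspace generated by $e_n$, so the approximation terminates uniformly for every admissible exponent. Hence, for a $(2l+1)$-diagonal matrix, uniform termination for one exponent which is irrational, or whose reduced denominator exceeds $l$, implies uniform termination for all admissible exponents and all such boundary terms.

\section{Summary and generalization}

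We have listed, for each bandwidth, the sets of exponents for which the powers of a bounded, non-negative and banded matrix can be banded. Flat matrices aside, three diagonals allow only $\N$. Five diagonals allow exactly $\N$, $\Z$ and the sets $\N \cup (k + \frac12 + \N)$ with $k \in \N$.

The argument for irrational powers extends to any function $f$ which is holomorphic and not algebraic on a connected neighbourhood of $\sigma(W)$. The functions $p(t, f(t))$ with $\deg p \le N$ form a finite-dimensional space, and only $p = 0$ gives the zero function. By compactness of the unit sphere and Hurwitz's theorem, the non-zero elements of this space have a bounded number of zeros in $\sigma(W)$. Therefore, on a graph of bounded degree and asymptotic dimension at most one, $f(W)$ has finite range only if $W$ is flat. An example is the propagator $e^{i\tau W}$ at a single time $\tau \neq 0$.

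For $d \ge 2$, we do not know whether the bound $d$ in Theorem~\ref{th:graph} is attained. In particular, we leave open whether one irrational exponent forces flatness on $\Z^2$, or for sparse matrices with no assumption on the dimension.

\end{document}
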